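# Accelerating Greedy Block Coordinate Descent One Block at a Time: Exchange Updates and Optimal Rates for Overlapping Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy block coordinate descent (BCD) changes one block of variables per iteration, which on many structured problems lets us track the gradient cheaply. Nutini, Laradji and Schmidt proved that their greedy rules need $O(\mu^{-1}\log(1/\epsilon))$ iterations, where $\mu$ is the Polyak-Łojasiewicz constant in a norm induced by the blocks. We (i) reduce this for convex functions to $O(\min\{1/\mu,\sqrt{N\ell/\mu}\}\log(1/\epsilon))$, for every family of possibly overlapping blocks and while still changing one block of a single iterate at a time; (ii) obtain the same asymptotic rate for non-convex $C^2$ functions; (iii) show that the low iteration cost on sparse problems can be kept; and (iv) prove a matching worst-case lower bound for deterministic methods. Here $N$ is the number of blocks needed to cover the variables. The factor $\ell$ is logarithmic in the number of blocks, and for diagonal rules it is logarithmic in the dimension even with exponentially many blocks.

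**Keywords:** convex optimization, block coordinate descent, greedy algorithms, acceleration, lower bounds

## 1. Introduction

BCD methods are attractive when changing a few variables is much cheaper than recomputing the gradient. For such problems, Nutini et al. (2015) explained why greedy coordinate selection can outperform random selection. Nutini, Laradji and Schmidt (2022) extended this to general families of blocks and introduced new greedy rules. Their main convergence result (Theorem 1 and its corollary) is the rate $(1-\mu)^k$ under the Polyak-Łojasiewicz (PL) inequality. They did not analyze accelerated methods.

There are three established ways to add acceleration, and each gives something up:

1. **Coupled sequences.** Accelerated randomized methods (Nesterov, 2012; Lee and Sidford, 2013; Allen-Zhu et al., 2016) and their semi-greedy variants (Lu et al., 2018; Locatello et al., 2018) measure distances in a fixed Euclidean norm, so their rates do not use the greedy constant $\mu$. They also evaluate gradients at a point whose coordinates all change on every iteration.
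2. **Non-Euclidean steps.** Accelerated gradient methods can work in the greedy norm (Nesterov, 2005; Song et al., 2017; d'Aspremont et al., 2018), but each step changes all the variables.
3. **Proximal outer loops.** Catalyst (Lin et al., 2018) can be wrapped around randomized coordinate descent to keep its updates sparse (Pasechnyuk and Matyukhin, 2021). The resulting rate is again Euclidean.

We give a method that keeps both the greedy constant and the one-block updates. The table compares the guarantees for convex problems, omitting constants and $\log(1/\epsilon)$. The notation is defined in Section 2.

| Method | Blocks | Block updates |
|---|---|---|
| Greedy BCD (Nutini et al., 2022) | any | $1/\mu$ |
| Accelerated random or semi-greedy selection | fixed | $N/\sqrt{\mu_2}$ |
| Restarted non-Euclidean accelerated gradient | any | $N\sqrt{\ell/\mu}$ |
| **This work** | any | $\min\{1/\mu,\sqrt{N\ell/\mu}\}$ |

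The remaining sections make the following contributions:

- In Section 3 we introduce *exchange updates*, which add a greedy move and undo an earlier one. We use them to prove the new rate (Theorem 5) for a deterministic method that does not know $\mu$. We also give an asymptotic version without convexity (Theorem 6).
- In Section 4 we show that on sparse graph-structured problems the saving in iterations is also a saving in time.
- In Section 5 we show that no deterministic BCD method has a better general rate. Even the factor $\ell$ is necessary (Theorem 8).

We credit the sources of individual ideas in the sections that use them.

## 2. Block Coordinate Descent Algorithms

We minimize a differentiable $f:\mathbb R^n\to\mathbb R$ with finite infimum $f^*$, and write $\Delta(x)=f(x)-f^*$. Let $\mathcal B$ be a family of subsets covering $\{1,\dots,n\}$, and let $U_b$ contain the columns of the identity indexed by $b$. A BCD method generates
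$$x^{k+1}=x^k+U_{b_k}d^k,\qquad b_k\in\mathcal B, \tag{1}$$
and evaluates $f$ and $\nabla f$ only at these points. Throughout, an *iteration* is one update of the form (1).

### 2.1 Greedy Rules and Their Known Rate

Each block has a positive-definite matrix $H_b$. A *move* is a pair $(b,d)$, which we identify with the vector $a=U_bd$. Its length is $|a|=(d^TH_bd)^{1/2}$. We assume the usual consequence of block Lipschitz continuity,
$$f(x+a)\le f(x)+\langle\nabla f(x),a\rangle+\tfrac12|a|^2\quad\text{for all }x\text{ and all moves }a. \tag{2}$$
Put $\Pi_b=U_bH_b^{-1}U_b^T$, and define the mixed norm by $\|v\|_{\mathcal B}^2=\max_{b\in\mathcal B}v^T\Pi_bv$. Its dual norm $\|\cdot\|_*$ satisfies $\|a\|_*\le|a|$ for every move.

The Gauss-Southwell-Quadratic (GSQ) rule selects a block attaining the maximum for $v=\nabla f(x)$. Its special cases are GSD (diagonal $H_b$), GSL ($H_b=L_bI$) and GS ($H_b=LI$). For a selected block $b$, we call $p(x)=-\Pi_b\nabla f(x)$ the *greedy move*. With $\gamma=\|\nabla f(x)\|_{\mathcal B}$, it satisfies
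$$|p(x)|=\gamma,\qquad\langle\nabla f(x),p(x)\rangle=-\gamma^2,\qquad f(x+p(x))\le f(x)-\tfrac12\gamma^2. \tag{3}$$
Under the PL inequality
$$\tfrac12\|\nabla f(x)\|_{\mathcal B}^2\ge\mu\,\Delta(x)\quad\text{for all }x, \tag{4}$$
with $0<\mu\le1$, each *plain greedy step* $x\leftarrow x+p(x)$ multiplies $\Delta$ by at most $1-\mu$. This is the result of Nutini et al. (2022) that we improve.

We need two standard facts, proved in Appendix A.

**Lemma 1.** *Assume (2).*

*(a) If (4) holds, then for every $x$ there is a minimizer $x^*$ with $\|x-x^*\|_*^2\le8\Delta(x)/\mu$.*

*(b) If $f$ is convex, then for all moves $a,a'$ we have $\|\nabla f(x+a)-\nabla f(x)\|_{\mathcal B}\le|a|$ and*
$$f(x+a-a')\le f(x)+\langle\nabla f(x),a-a'\rangle+|a|^2+|a'|^2.$$

### 2.2 Covering Number and Width

The *covering number* $N$ is the least number of blocks whose union contains every coordinate. Any point can be reached from any other in $N$ iterations. For fixed blocks (a partition) we have $N=|\mathcal B|$. For variable blocks (all sets of size $\tau$) we have $N=\lceil n/\tau\rceil$.

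We call $\Gamma\ge1$ a *width* if there are positive semi-definite matrices $P_1,\dots,P_J$ and vectors $w^b\in[0,1]^J$ such that
$$\Pi_b=\sum_jw^b_jP_j\ \text{ for all }b,\qquad\sum_jv^TP_jv\le\Gamma\|v\|_{\mathcal B}^2\ \text{ for all }v. \tag{5}$$
We fix such a representation and set $\ell=1+\ln\Gamma$. Three choices cover all four rules:

1. **Arbitrary matrices (GSQ).** Taking the $P_j$ to be the matrices $\Pi_b$ gives $\Gamma=|\mathcal B|$.
2. **Diagonal matrices (GSL, GSD).** Let $H_b$ have diagonal entries $D_{b,i}$, and let $D_i=\min_{b\ni i}D_{b,i}$. Take $P_i=e_ie_i^T/D_i$, with $w_i^b=D_i/D_{b,i}$ for $i\in b$ and $w_i^b=0$ otherwise. Each $v^TP_iv$ is at most $\|v\|_{\mathcal B}^2$, so we can take $\Gamma=n$.
3. **A common diagonal (GS, and GSD with $D_{b,i}=D_i$).** With the same $P_i$, summing over a cover gives $\Gamma=N$.

For fixed blocks, let $\mu_2$ be the strong-convexity constant in the norm $(\sum_bx_b^TH_bx_b)^{1/2}$. Then (4) holds with some $\mu\ge\mu_2/N$, and $\mu$ can be of the same order as $\mu_2$.

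## 3. Accelerated Greedy Updates

A momentum step changes every coordinate, so it costs $N$ iterations. We therefore want to follow it with $O(N)$ greedy iterations that together act like one step of size $N$. Specifically, from a point $y$ we want to reach a point $x$ with
$$\langle\nabla f(x),y-x\rangle\ge\frac M{24}\|\nabla f(x)\|_{\mathcal B}^2, \tag{6}$$
where $M$ is the power of two with $N\le M<2N$. Conditions of this kind drive accelerated proximal point methods (Monteiro and Svaiter, 2013). The main new step is to achieve (6) in $O(M)$ iterations for every block family.

### 3.1 Exchange Updates

We store a list of moves $a_1,\dots,a_m$ such that the current point is $x=y+\sum_ia_i$. With $g=\nabla f(x)$, define
$$\rho=\langle g,y-x\rangle,\qquad\omega^2=\sum_i|a_i|^2,\qquad\eta^2=\frac m{12}\|g\|_{\mathcal B}^2,\qquad Q=\omega^2+\eta^2.$$
When $m=M$, the inequality $\rho\ge Q/2$ implies (6). We repeatedly double the length of the list and then restore this inequality.

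> **Algorithm 1 (exchange updates from $y$).**
> 1. Apply and store the move $a_1=p(y)/2$.
> 2. For each stage $m=2,4,\dots,M$:
>    - Replace every stored move by two copies of its half. This does not change $x$.
>    - While $\rho<Q/2$, and at most $20m$ times, perform an *exchange*. Choose $i$ maximizing $\langle g,a_i\rangle+|a_i|^2$ and set $a=p(x)/6$. Apply the moves $a$ and $-a_i$, and store $a$ in place of $a_i$.

Undoing earlier greedy steps is a familiar idea from stagewise regression (Zhao and Yu, 2007), sparse optimization (Shalev-Shwartz et al., 2010) and pairwise Frank-Wolfe methods (Lacoste-Julien and Jaggi, 2015). Here it lets us pull $x$ towards $y$ without rescaling all of $x-y$.

**Lemma 2.** *Algorithm 1 uses at most $80M$ iterations. If $f$ is convex and satisfies (2), its output satisfies (6). This remains true if exchanges are also permitted when $\rho=Q/2$.*

**Proof.** The number of iterations is at most $1+40(2+4+\dots+M)\le80M$. We show that $\rho\ge Q/2$ after step 1 and after every stage.

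For step 1, let $\gamma=\|\nabla f(y)\|_{\mathcal B}$. Lemma 1(b) gives $\|g-\nabla f(y)\|_{\mathcal B}\le\gamma/2$. Hence
$$\rho\ge\frac{\gamma^2}2-\frac{\gamma^2}4=\frac{\gamma^2}4,\qquad Q\le\frac{\gamma^2}4+\frac{(3\gamma/2)^2}{12}=\frac{7\gamma^2}{16}.$$

Now fix a stage, and use the subscript $0$ for values just after the splitting. Splitting preserves $\rho$ and at most doubles $Q$, so $\rho_0\ge Q_0/4$. If $Q_0=0$, the gradient and all stored moves are zero and remain so, and the claim holds. Assume $Q_0>0$.

For any two lists of length $m$, the second marked by primes, Cauchy-Schwarz gives
$$|\langle g,y-x'\rangle|\le\|g\|_{\mathcal B}\sqrt m\,\omega'=\sqrt{12}\,\eta\,\omega'. \tag{7}$$
Let $\Phi=f(x)+2\omega^2$ and $E=\Phi-\inf\Phi'$, where the infimum is over all lists of length $m$. We establish three bounds.

*Progress of an exchange.* By Lemma 1(b) and (3), exchanging $a_i$ changes $\Phi$ by at most
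$$\langle g,a\rangle+3|a|^2-\langle g,a_i\rangle-|a_i|^2=-\frac{\eta^2}m-\big(\langle g,a_i\rangle+|a_i|^2\big).$$
The average of the last bracket over $i$ is $(\omega^2-\rho)/m$. The value $E^+$ after the exchange thus satisfies
$$E^+\le E-(Q-\rho)/m. \tag{8}$$

*Remaining gap.* By convexity and (7),
$$\Phi-\Phi'\le-\rho+\sqrt{12}\,\eta\omega'-2\omega'^2+2\omega^2\le-\rho+\tfrac32\eta^2+2\omega^2.$$
Every list therefore satisfies
$$E\le2Q-\rho. \tag{9}$$

*A lower bound on $Q$.* Convexity gives $\langle g-g_0,x-x_0\rangle\ge0$. Rearranging and using (7),
$$\frac{Q_0}4\le\rho_0\le\langle g,y-x_0\rangle+\langle g_0,y-x\rangle-\rho\le\sqrt{12}\,(\eta\omega_0+\eta_0\omega+\eta\omega)\le\sqrt{12}\Big(\sqrt{QQ_0}+\frac Q2\Big).$$
Since $\sqrt{12}\,(1/15+1/450)<1/4$, every list satisfies $Q\ge Q_0/225$.

An exchange occurs only when $\rho\le Q/2$. In that case $2Q-\rho\le3(Q-\rho)$ and $Q-\rho\ge Q/2$. The three bounds then give
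$$E^+\le\Big(1-\frac1{3m}\Big)E\qquad\text{and}\qquad E^+\le E-\frac{Q_0}{450m}. \tag{10}$$
By (9), $E_0\le\frac74Q_0$. After $18m$ exchanges we would have $E\le\frac74e^{-6}Q_0<Q_0/225$, and $2m$ more would make $E$ negative. So the stage ends before reaching its cap, with $\rho\ge Q/2$. ∎

### 3.2 Smoothing the Mixed Norm

To define momentum we need a smooth substitute for $\|\cdot\|_{\mathcal B}^2$. Juditsky and Nemirovski (2022) show that aggregates of Euclidean norms can be smoothed at a logarithmic cost. We use an explicit version of this idea, adapted to (5). Let
$$r=1+1/\ell,\qquad W=\operatorname{conv}\{w^b:b\in\mathcal B\}+\Gamma^{-1}\mathbf 1,\qquad\Psi(v)=\max_{w\in W}\sum_jw_j^{1/r}\,v^TP_jv.$$
For any maximizer $w$, set $G(v)=2\sum_jw_j^{1/r}P_jv$. We prove the following in Appendix B.

**Lemma 3.** *For all $v$ and $u$ we have $\Psi(v)\ge\frac12\|v\|_{\mathcal B}^2$, $\|G(v)\|_*\le4e\|v\|_{\mathcal B}$, and*
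$$\Psi(v+u)\le\Psi(v)+\langle G(v),u\rangle+28\ell\|u\|_{\mathcal B}^2.$$

### 3.3 Momentum Between Rounds

We place Algorithm 1 inside an accelerated proximal point loop. The loop and its analysis follow Monteiro and Svaiter (2013); see Contreras et al. (2024) for a non-Euclidean treatment. Let
$$\beta=\frac M{1344\,\ell},\qquad\alpha_t=\beta t,\qquad A_t=\frac{\beta t(t+1)}2.$$
Subscripts index rounds, while superscripts continue to index iterations.

> **Algorithm 2 ($K$ rounds from $x_0$).** Set $s_0=0$. For $t=1,\dots,K$:
> 1. Use $N$ iterations to move to $y_t=\big(A_{t-1}x_{t-1}+\alpha_t(x_0+G(s_{t-1}))\big)/A_t$.
> 2. Run Algorithm 1 from $y_t$, and call its output $x_t$.
> 3. Set $s_t=s_{t-1}-\alpha_t\nabla f(x_t)$.

**Lemma 4.** *Algorithm 2 uses at most $81MK$ iterations. If $f$ is convex and satisfies (2), then for every $z$,*
$$f(x_K)-f(z)\le\frac{\|z-x_0\|_*^2}{\beta K^2}.$$

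**Proof.** The count follows from Lemma 2 and $N\le M$. Write $g_t=\nabla f(x_t)$. By convexity and the definition of $y_t$,
$$A_tf(x_t)-A_{t-1}f(x_{t-1})-\alpha_tf(z)\le A_t\langle g_t,x_t-y_t\rangle+\alpha_t\langle g_t,G(s_{t-1})\rangle+\alpha_t\langle g_t,x_0-z\rangle.$$
By (6), the first term on the right is at most $-\frac M{24}A_t\|g_t\|_{\mathcal B}^2$. By Lemma 3, the second is at most $\Psi(s_{t-1})-\Psi(s_t)+28\ell\alpha_t^2\|g_t\|_{\mathcal B}^2$. We have $28\ell\alpha_t^2=M\beta t^2/48\le MA_t/24$, so summing over $t$ gives
$$A_K\big(f(x_K)-f(z)\big)\le\langle s_K,z-x_0\rangle-\Psi(s_K)\le\tfrac12\|z-x_0\|_*^2.$$
Finally, $A_K\ge\beta K^2/2$. ∎

Without the PL inequality, this already gives an error of $O(N\ell\|x^0-x^*\|_*^2/k^2)$ within $k\ge81M$ iterations, for any minimizer $x^*$.

### 3.4 Convergence Rate under Polyak-Łojasiewicz

We obtain a linear rate by restarting. To avoid needing $\mu$, we compare successive decreases in $f$, an idea we take from Alamo et al. (2021).

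> **Algorithm 3.** Start with $K=1$ and repeat the following *epoch*:
> 1. Take $82MK$ plain greedy steps, arriving at a point $x_0$.
> 2. Run Algorithm 2 from $x_0$. If $f(x_K)>f(x_0)$, use $N$ iterations to return to $x_0$.
> 3. If the previous epoch used the same $K$, and this epoch decreased $f$ by more than a third as much as that one did, double $K$.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For any family $\mathcal B$, any matrices $H_b$, and any convex $f$ satisfying (2) and (4), Algorithm 3 satisfies, for all $k$,*
$$\min_{t\le k}\Delta(x^t)\le\min\left\{(1-\mu)^{k/2},\ 2\exp\Big(-ck\sqrt{\frac{\mu}{N\ell}}\Big)\right\}\Delta(x^0).$$

**Proof.** An epoch consists of $82MK$ plain greedy steps followed by at most $82MK$ other iterations. So at least half of the first $k$ iterations are plain greedy steps. Each of these starts at a point no worse than where the preceding one ended. This proves the first bound.

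Let $K_*=\sqrt{32/(\beta\mu)}$, so that $MK_*\le294\sqrt{N\ell/\mu}$. If $K_*<1$, then $\mu\ge1/(N\ell)$ and the second bound follows from the first. Assume $K_*\ge1$, and set $\theta_K=\min\{1,K^2/K_*^2\}$.

Apply Lemma 4 with $z=x_0+\theta_K(x^*-x_0)$, where $x^*$ comes from Lemma 1(a). This gives
$$\Delta(x_K)\le\Big(1-\theta_K+\frac{\theta_K^2K_*^2}{4K^2}\Big)\Delta(x_0)\le\Big(1-\frac34\theta_K\Big)\Delta(x_0). \tag{11}$$
Thus an epoch removes at least the fraction $\frac34\theta_K$ of its initial gap. If $K\ge K_*$, the remaining gap is at most a third of the decrease, so $K$ is never doubled again. Every $K$ used is therefore less than $2K_*$.

Fix $k$. Let $j_K$ be the number of epochs completed with parameter $K$ by iteration $k$. Suppose they multiply the gap by $e^{-\Lambda_K}$ in total, and put $\Lambda=\sum_K\Lambda_K$. We may assume the gap has not reached zero.

If $j_K\ge2$, then step 3 did not double $K$ after any of the first $j_K-1$ such epochs. The decrease in epoch $j_K-1$ is then at most $3^{2-j_K}$ times the decrease in the first. By (11), the gap before epoch $j_K-1$ is at most $4/(3\theta_K)$ times the decrease in that epoch. Hence $e^{-\Lambda_K}\le(12/\theta_K)3^{-j_K}$, and so
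$$j_K\le\Lambda_K+\ln(12/\theta_K).$$
This also holds trivially when $j_K\le1$.

The values of $K$ used sum to at most $4K_*$. Since $\ln t\le\sqrt t$, we also have $\sum_KK\ln(1/\theta_K)\le2\sum_{K\le K_*}\sqrt{KK_*}\le7K_*$. Therefore
$$\sum_KK(j_K+1)\le K_*(2\Lambda+21). \tag{12}$$
Allowing for an unfinished epoch, $k$ is at most $164M$ times the left side. Thus $\Lambda\ge k/(328MK_*)-11$. Since $\Lambda\ge0$ and $e^{11/16}<2$,
$$e^{-\Lambda}\le e^{-\Lambda/16}\le2\exp\big(-k/(5248MK_*)\big).$$
The bound on $MK_*$ completes the proof. ∎

The theorem improves the order of the known rate whenever $1/\mu\gg N\ell$. Substituting the widths of Section 2.2 gives the following values of $\sqrt{N\ell/\mu}$, up to constants.

| Blocks | Rule | Iterations to halve the gap |
|---|---|---|
| $N$ fixed blocks | any | $\sqrt{N\ln(2N)/\mu}$ |
| Any family (for example, forests) | GS | $\sqrt{N\ln(2N)/\mu}$ |
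| All sets of size $\tau$ | GSL, GSD | $\sqrt{(n/\tau)\ln(2n)/\mu}$ |
| All sets of size $\tau$ | GSQ | $\sqrt{n\ln(2n/\tau)/\mu}$ |

For fixed blocks, $\mu\ge\mu_2/N$ shows that our bound never exceeds $N/\sqrt{\mu_2}$ by more than a factor $O(\sqrt\ell)$. It can be polynomially smaller than all three earlier bounds at once. For example, take single coordinates with $H_b=1$, and a quadratic whose Hessian is the identity except for one symmetric pair of entries equal to $1-n^{-2}$. Then $\mu_2=n^{-2}$ and $1/\mu=2n^2+n-2$. The earlier bounds have order at least $n^2$, while ours has order $n^{3/2}\sqrt{\ln n}$.

### 3.5 Convergence Rate with Non-Convex Functions

The result of Nutini et al. (2022) does not assume convexity. In that generality a uniform accelerated rate is impossible, even with one block (Yue et al., 2023). However, local acceleration under the Euclidean PL inequality is known (Kassing and Weissmann, 2024), and our rate also survives asymptotically.

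**Theorem 6.** *Let $f$ be twice continuously differentiable and satisfy (2) and (4). Run Algorithm 3 with $K$ fixed at $\lceil K_*\rceil$. Then the first bound of Theorem 5 holds. Moreover,*
$$\min_{t\le k}\Delta(x^t)\le C\exp\Big(-ck\sqrt{\frac\mu{N\ell}}\Big),$$
*where $c>0$ is absolute and $C$ does not depend on $k$.*

**Proof.** The first bound did not use convexity, and it settles the case $K_*<1$. Otherwise an epoch has at most $328MK_*$ iterations. It suffices to show that all but finitely many calls to Algorithm 2 halve the gap. We may assume that the gap never vanishes.

By (3), $\|\nabla f(x)\|_{\mathcal B}\le\sqrt{2\Delta(x)}$. Hence $\sqrt{2\Delta}$ is 1-Lipschitz in $\|\cdot\|_*$, and
$$\|\nabla f(x)\|_{\mathcal B}\le\sqrt{2\Delta(x')}+\|x-x'\|_*\quad\text{for all }x,x'.$$
Let $x'$ be the start of an epoch or of a call to Algorithm 2. Either one performs a bounded number of operations. By induction over these operations, using this inequality, (3) and the bound on $G$, all its displacements, gradients and move lengths are $O(\sqrt{\Delta(x')})$, uniformly over epochs. The gaps at the starts of epochs decrease geometrically, so the iterates converge to a minimizer $x^\infty$.

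Suppose infinitely many calls fail to halve the gap. For such a call from $x_0$, let $\varepsilon^2=\Delta(x_0)$, take $x^*$ from Lemma 1(a), and define
$$\tilde f(\xi)=\Delta(x^*+\varepsilon\xi)/\varepsilon^2.$$
Along these calls $\varepsilon\to0$ and $x^*\to x^\infty$. So $\tilde f$ and its gradient converge, uniformly on bounded sets, to $q(\xi)=\frac12\xi^T\nabla^2f(x^\infty)\xi$ and its gradient. The function $q$ is convex and satisfies (2).

By homogeneity, the rescaled call is a run of Algorithm 2 on $\tilde f$. Its vectors are uniformly bounded, and it has $\|\xi_0\|_*^2\le8/\mu$ and $\tilde f(\xi_K)>1/2$. Pass to a subsequence on which the selected blocks, exchanged indices and stage lengths are constant, and on which all vectors and maximizers $w$ converge.

The limit is a run of Algorithm 2 on $q$, except that exchanges may occur when $\rho=Q/2$. Lemma 2 allows this. Lemma 4 with $z=0$ then gives $q(\xi_K)\le8/(\beta\mu K^2)\le1/4$, which contradicts $q(\xi_K)\ge1/2$. ∎

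## 4. Practical Issues

Beyond the greedy rule, the method must compute $G$ and choose which stored move to undo. We count arithmetic operations and real powers at unit cost.

### 4.1 Computing the Momentum Direction

Consider either the first representation in Section 2.2, or the third with all blocks of size $\tau$. Then $W$ consists of the vectors in $[\Gamma^{-1},1+\Gamma^{-1}]^J$ with $\sum_j(w_j-\Gamma^{-1})=t$, where $t=1$ or $t=\tau$ respectively.

By the optimality conditions, a maximizer is obtained by clipping $\zeta(v^TP_jv)^{\ell+1}$ to this interval for a suitable scalar $\zeta$. (If at most $t$ of the values $v^TP_jv$ are non-zero, they all receive the upper limit.) Sorting the breakpoints finds $\zeta$. So $G$ costs one pass through $\mathcal B$ and a sort in the first case, and $O(n\log n)$ in the second. It is needed only once per round.

### 4.2 Iteration Cost for Sparse Problems

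A main application of greedy BCD is
$$f(x)=\sum_if_i(x_i)+\sum_{\text{edges }\{i,j\}}f_{ij}(x_i,x_j), \tag{13}$$
where each term and its gradient cost $O(1)$. Here the greedy rule can be maintained with a max-heap (Nutini et al., 2015). That implementation relies on few variables changing between gradient evaluations, which our method preserves.

**Corollary 7.** *Let $f$ be convex and of the form (13), on a graph with maximum degree $\nu\ge1$. Use all blocks of size $\tau$ with a common diagonal, and assume (2) and (4) with $\mu\le1/N$. Modify Algorithm 1 to choose $i$ uniformly at random, with no cap on the exchanges. For $0<\epsilon\le1/2$, Algorithm 3 then reaches a gap of $\epsilon\Delta(x^0)$ in expected time*
$$O\Big(\nu\log n\,\sqrt{\frac{n\tau\ln(2N)}\mu}\,\log\frac1\epsilon\Big).$$

**Proof.** We derived (8) by averaging over $i$, and the other two bounds in Lemma 2 hold for every list. So (10) holds in conditional expectation. Let $X_t$ be the value of $E$ after $t$ exchanges of a stage, or zero if fewer are made. Then $\mathbb EX_{18m}\le Q_0/225$ and
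$$\mathbb EX_{t+1}\le\mathbb EX_t-\frac{Q_0}{450m}\Pr(\text{at least }t+1\text{ exchanges}).$$
Summing over $t\ge18m$ shows that a stage with $Q_0>0$ makes at most $20m$ exchanges in expectation. A stage with $Q_0=0$ makes none.

The stopping test guarantees (6), so (12) holds almost surely. There are thus $O(K_*\log(1/\epsilon))$ rounds. Each accounts for $O(M)$ iterations in conditional expectation, including its share of the plain greedy steps.

An iteration affects $O(\tau\nu)$ terms and partial derivatives. We can therefore maintain $f$, $\nabla f$, $\rho$, $\omega^2$ and a heap of the values $(\nabla_if)^2/D_i$, and extract the $\tau$ largest values, in time $O(\tau\nu\log n)$. The splitting and the vector operations cost $O(M\tau+n\log n)=O(M\tau\log n)$ per round. Multiplying these bounds gives the result. ∎

The corresponding bound for plain greedy BCD is $O(\tau\nu\mu^{-1}\log n\log(1/\epsilon))$.

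## 5. Lower Bounds

Consider any deterministic method of the form (1) that starts at $x^0=0$. It may choose $b_k$ and $d^k$ as arbitrary functions of all past values and full gradients, and it may know $\mu$ and $f^*$.

**Theorem 8.** *There is an absolute constant $c'>0$ such that the following holds for all $N\ge1$ and $0<\mu\le10^{-5}/N$. In each case below, there are blocks with covering number $N$ and matrices of the stated type such that, for every deterministic method, some convex $f$ satisfying (2) and (4) has*
$$\Delta(x^k)\ge\Delta(x^0)/8>0\qquad\text{for all }k\le c'k_0.$$

*(a) Matrices $H_b=L_bI$, any dimension $n\ge\mu^{-2}$ divisible by $N$, and $k_0=\min\{1/\mu,\sqrt{N\ln n/\mu}\}$.*

*(b) Full matrices $H_b$, a dimension $n\le1/\mu$, and $k_0=1/\mu$.*

*(c) Fixed blocks with $H_b=LI$, and $k_0=\sqrt{N/\mu}$.*

The proof is in Appendix C. Part (a) matches the number of iterations that Theorem 5, with $\Gamma=n$, needs for a constant-factor reduction. Both terms of the minimum, including the logarithm, are thus necessary. Part (b) shows that $\ln|\mathcal B|$ cannot be replaced by $\ln n$ for GSQ, so the distinction between diagonal and full matrices is real. Part (c) shows that for fixed blocks Theorem 5 is within $O(\sqrt{\ln(2N)})$ of optimal.

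## 6. Discussion

Our results determine, up to constants, how many block updates a deterministic method needs in the worst case to reduce the gap of a convex PL function by a constant factor. The constants are large, we have not optimized them, and we report no experiments. The method also inherits the cost of its selection rule: it does not make exact GSQ selection tractable for variable blocks.

We leave three questions open. The first is whether the factor $\sqrt{\ln(2N)}$ can be removed for fixed blocks within the form (1). The second is whether Theorem 8 holds for randomized methods. The third is whether exchange updates extend to separable non-smooth terms, where a faster rate could also improve active-set complexity bounds.

## Appendix A. Proof of Lemma 1

(a) This is the usual path-length argument for quadratic growth (see Karimi et al., 2016). Take plain greedy steps from $x$, with lengths $\gamma_k$ and gaps $\Delta_k$. By (3) and (4),
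$$\gamma_k\sqrt{\mu\Delta_k/2}\le\gamma_k^2/2\le\Delta_k-\Delta_{k+1}\le2\sqrt{\Delta_k}\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).$$
Hence $\sum_k\gamma_k\le\sqrt{8\Delta_0/\mu}$. The steps converge to a minimizer within this distance of $x$.

(b) The function $h(x')=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$ is non-negative and satisfies (2). Applying (3) to $h$ gives $\frac12\|\nabla h(x+a)\|_{\mathcal B}^2\le h(x+a)\le\frac12|a|^2$. For the second claim, apply (2) to both terms on the right of $f(x+a-a')\le\frac12f(x+2a)+\frac12f(x-2a')$. ∎

## Appendix B. Proof of Lemma 3

Write $q_j(v)=v^TP_jv$. By (5), $\max_{w\in W}\sum_jw_jq_j(v)$ lies between $\|v\|_{\mathcal B}^2$ and $2\|v\|_{\mathcal B}^2$. Every $w_j$ lies in $[1/\Gamma,2]$, so $w_j^{1/r}/w_j=w_j^{-1/(\ell+1)}\in[1/2,e]$. Therefore
$$\tfrac12\|v\|_{\mathcal B}^2\le\Psi(v)\le2e\|v\|_{\mathcal B}^2.$$
Cauchy-Schwarz gives $\langle G(v),u\rangle\le2\sqrt{\Psi(v)\Psi(u)}$, which proves the bound on $G$.

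Let $w$ and $w'$ be maximizers for $v$ and $v+u$. Set $\lambda_j=w_j^{1/r}$, $\lambda_j'=(w_j')^{1/r}$, $\delta_j=\lambda'_j-\lambda_j$ and $\bar\lambda_j=\max\{\lambda_j,\lambda_j'\}$. Since $1<r\le2$, Taylor's theorem for $t\mapsto t^r$ gives
$$\frac{w_j'-w_j}{r\lambda_j^{r-1}}\ge\delta_j+\frac{r-1}2\,\frac{\bar\lambda_j^{\,r-2}}{\lambda_j^{r-1}}\,\delta_j^2\ge\delta_j+\frac{\delta_j^2}{2\ell\bar\lambda_j}.$$
By first-order optimality of $w$, the left sides weighted by $q_j(v)$ have a non-positive sum. Consequently,
$$\begin{aligned}\Psi(v+u)-\Psi(v)-\langle G(v),u\rangle&=\sum_j\big[\delta_jq_j(v)+2\delta_jv^TP_ju+\lambda_j'q_j(u)\big]\\&\le\sum_j\Big[-\frac{\delta_j^2q_j(v)}{2\ell\bar\lambda_j}+2|\delta_j|\sqrt{q_j(v)q_j(u)}+\lambda_j'q_j(u)\Big]\\&\le\sum_j(2\ell\bar\lambda_j+\lambda_j')\,q_j(u).\end{aligned}$$
Since $\bar\lambda_j\le\lambda_j+\lambda_j'$, this is at most $(4\ell+1)\Psi(u)\le10e\ell\|u\|_{\mathcal B}^2\le28\ell\|u\|_{\mathcal B}^2$. ∎

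## Appendix C. Proof of Theorem 8

We follow Guzmán and Nemirovski (2015) in smoothing a maximum whose pieces are revealed one at a time. We then sum independent copies, as in Lan and Zhou (2018). Two-argument smooth maxima also appear in the lower bounds of Bai (2026). We use a one-sided version, which avoids losing a logarithm.

### C.1 A Hard Function

Fix $T\ge1$, a permutation $\pi$ of $\{1,\dots,T\}$, and signs $\sigma_1,\dots,\sigma_T$. Let $\chi(u)=u$ for $u\ge0$ and $\chi(u)=(e^{2Tu}-1)/(2T)$ for $u<0$. Let $\psi(u)$ equal $0$ for $u\le0$, $u^2/2$ on $[0,1]$, and $u-1/2$ for $u\ge1$. For $\xi\in\mathbb R^T$, define
$$z_t=1+\sigma_t\xi_{\pi(t)},\qquad F_T=z_T,\qquad F_t=F_{t+1}+\chi(z_t-F_{t+1}),$$
$$\phi(\xi)=\psi(F_1)+\frac12\sum_i(|\xi_i|-2)_+^2.$$

**Lemma 9.** *The function $\phi$ is convex and differentiable, with $\min\phi=0$ and $\phi(0)=1/2$. Moreover:*

*(i) $\phi(\xi+d)\le\phi(\xi)+\langle\nabla\phi(\xi),d\rangle+5T\|d\|_\infty^2$.*

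*(ii) $\|\nabla\phi(\xi)\|_1^2\ge\phi(\xi)/98$.*

*(iii) If $\sigma_t\xi_{\pi(t)}\ge|\xi_{\pi(t')}|$ for all $t'\ge t$, then $\phi(\xi)\ge1/8$. In this case $\phi(\xi)$ and $\nabla\phi(\xi)$ do not depend on $\pi(t')$ or $\sigma_{t'}$ for $t'>t$.*

**Proof.** The map $(z,F)\mapsto F+\chi(z-F)$ is convex, continuously differentiable, and non-decreasing in both arguments. So $\phi$ is convex and differentiable. From $\max\{u,-1/(2T)\}\le\chi(u)\le u_+$ we get
$$\max\{z_t,F_{t+1}-1/(2T)\}\le F_t\le\max\{z_t,F_{t+1}\}. \tag{14}$$
Thus $F_1(0)=1$ and $\phi(0)=1/2$. The point $\xi^\circ$ with $\sigma_t\xi^\circ_{\pi(t)}=-3/2$ for all $t$ has $F_1=-1/2$ and $\phi=0$.

(i) Differentiate along a line whose direction has unit $\infty$-norm, and let $\kappa_t=\chi'(z_t-F_{t+1})\in(0,1]$. Then $F_t'=\kappa_tz_t'+(1-\kappa_t)F_{t+1}'$, so $|F_t'|\le1$. It follows that $\ln\kappa_t=2T\min\{0,z_t-F_{t+1}\}$ is $4T$-Lipschitz. Hence $F_t'$ is Lipschitz, and almost everywhere
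$$F_t''\le8T\kappa_t+(1-\kappa_t)F_{t+1}''.$$
By induction $F_1''\le8T$. So $\phi''\le8T+1+T\le10T$ almost everywhere, and integrating gives (i).

(ii) Let $\varepsilon=\sqrt{2\phi(\xi)}$, so that $\|\xi\|_\infty\le2+\varepsilon$. If $\varepsilon\ge1$, then $\|\xi-\xi^\circ\|_\infty\le7/2+\varepsilon\le7\varepsilon$. If $\varepsilon<1$, then $F_1(\xi)\le\varepsilon$. By convexity, the point $\xi+\frac{2\varepsilon}{1+2\varepsilon}(\xi^\circ-\xi)$ then has $F_1\le0$ and $\infty$-norm at most $2$, and it lies within $7\varepsilon$ of $\xi$. In both cases a minimizer lies within $7\varepsilon$ of $\xi$. Convexity gives $\varepsilon^2/2\le7\varepsilon\|\nabla\phi(\xi)\|_1$, which is (ii).

(iii) Here $z_t\ge1$ and $z_t\ge z_{t'}$ for all $t'>t$. By (14), $z_t\ge F_{t+1}$ when $t<T$. So $F_t=z_t$ and $\nabla F_t=\nabla z_t$, whatever the later indices and signs are. Also by (14), $F_1\ge1/2$, so $\phi(\xi)\ge1/8$. ∎

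### C.2 Summing Independent Copies

Divide the variables into $N$ equal groups $x_{(1)},\dots,x_{(N)}$. In each construction below, every group is a block and every block lies within a group, so the covering number is $N$. For a fixed matrix $S$ with $T$ rows, let
$$f(x)=\sum_{j=1}^N\phi_j(Sx_{(j)}),$$
where each $\phi_j$ has its own permutation and signs.

The function $\phi_j$ is queried at the origin, and then once for each update within group $j$. At its $t$-th query $\xi$, for $t\le T$, choose $\pi(t)$ to maximize $|\xi_i|$ among the unused indices, and let $\sigma_t$ be the sign of that entry (either sign if it is zero). By Lemma 9(iii), the answer is consistent with all later choices and has value at least $1/8$.

After $k\le NT/2$ iterations, at least $N/2$ groups have received fewer than $T$ updates. Completing the remaining choices arbitrarily gives one function with
$$\Delta(x^k)\ge N/16=\Delta(x^0)/8\qquad\text{for all }k\le NT/2. \tag{15}$$

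Put $R=10^{-5}/(N\mu)\ge1$. At every point some $\phi_j$ is at least $f/N$. By Lemma 9(ii), inequality (4) holds provided that
$$\|\nabla f(x)\|_{\mathcal B}^2\ge\frac{\|\nabla\phi_j(Sx_{(j)})\|_1^2}{500R}\qquad\text{for all }j\text{ and }x. \tag{16}$$
It remains to choose $T$, $S$ and the blocks so that (2) and (16) hold and $NT=\Omega(k_0)$.

### C.3 Choosing the Blocks

**Case (a).** Set $h=\lfloor\min\{R,\frac15\ln n\}\rfloor$, $s=\lfloor\sqrt{R/h}\rfloor$ and $T=hs$. Both $h$ and $s$ are at least $1$. We claim that there is a matrix $S\in\{\pm1\}^{T\times(n/N)}$ with
$$\|S^{\top}v\|_\infty\ge\frac{\|v\|_1}{4\sqrt s}\qquad\text{for all }v. \tag{17}$$
This is a known property of random sign matrices (Giannopoulos and Hartzoulaki, 2002), and we include a proof.

Split $v$ into $h$ pieces of length $s$. For a piece $u$, a sum $Z$ of its entries with independent random signs has $\mathbb EZ^2=\|u\|_2^2$ and $\mathbb EZ^4\le3\|u\|_2^4$. The Paley-Zygmund inequality and symmetry give $\Pr(Z\ge\|u\|_2/2)\ge3/32>1/11$. Since $\|u\|_2\ge\|u\|_1/\sqrt s$, a random column has inner product at least $\|v\|_1/(2\sqrt s)$ with $v$, with probability at least $11^{-h}$.

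The unit sphere of the 1-norm has a $1/(4\sqrt s)$-net of size at most $(9s)^T$. The probability that some point of the net has no such column is at most $(9s)^T\exp(-11^{-h}n/N)$. This is less than $1$, because $11^h\le\sqrt n$ and
$$T\ln(9s)\le3hs^2\le3R<\frac1{N\mu}\le\frac{\sqrt n}N.$$
Since $\|S^\top(v-v')\|_\infty\le\|v-v'\|_1$, passing from the net to the sphere gives (17).

Take as blocks the single coordinates, with $L_b=10T$, and the groups, with $L_b=10Tn/N$. Lemma 9(i) and $\|Sd\|_\infty\le\|d\|_1$ give (2). By (17), $\|\nabla f\|_{\mathcal B}^2\ge\|\nabla\phi_j\|_1^2/(160hs^2)$, which gives (16). Finally,
$$NT\ge\tfrac12N\sqrt{Rh}=\Omega\big(\min\{1/\mu,\sqrt{N\ln n/\mu}\}\big).$$

**Case (b).** Let $T=\lfloor R\rfloor$, use groups of $2T$ variables, and set $S=[I\ \ 0]$. A block consists of the first $T$ variables of a group together with any subset of the other $T$. Pair these subsets bijectively with the vectors $u\in\{\pm1\}^T$. Pad $u$ with zeros to the size of its block, and set
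$$H_b^{-1}=\frac{I+uu^\top}{20T}.$$
Then $d_i^2\le(H_b^{-1})_{ii}\,d^\top H_bd\le d^\top H_bd/(10T)$, which gives (2). Choosing $u$ to match the signs of $\nabla\phi_j$ gives $\|\nabla f\|_{\mathcal B}^2\ge\|\nabla\phi_j\|_1^2/(20T)$, and hence (16). Here $n=2NT\le1/\mu$ and $NT=\Omega(1/\mu)$.

**Case (c).** Let $T=\lfloor\sqrt R\rfloor$ and $S=I$, and use the groups as blocks with $H_b=10TI$. Lemma 9(i) gives (2). We have $\|\nabla f\|_{\mathcal B}^2\ge\|\nabla\phi_j\|_1^2/(10T^2)$, which gives (16), and $NT=\Omega(\sqrt{N/\mu})$.

In each case, (15) proves the theorem. ∎

## References

- T. Alamo, P. Krupa and D. Limon. Restart of accelerated first order methods with linear convergence under a quadratic functional growth condition. arXiv:2102.12387, 2021.
- Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.
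- C. S. Bai. Tight lower bounds under matched high-order Hölder smoothness and uniform convexity. arXiv:2611.05527, 2026.
- J. P. Contreras, C. Guzmán and D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987, 2024.
- A. d'Aspremont, C. Guzmán and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.
- A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*, 2002.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- A. Juditsky and A. Nemirovski. Aggregating regular norms. arXiv:2210.16664, 2022.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.
- S. Kassing and S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak-Łojasiewicz inequality. arXiv preprint, 2024.
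- S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NeurIPS*, 2015.
- G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.
- Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.
- H. Lin, J. Mairal and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *JMLR*, 2018.
- F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. U. Stich and M. Jaggi. On matching pursuit and coordinate descent. *ICML*, 2018.
- H. Lu, R. M. Freund and V. Mirrokni. Accelerating greedy coordinate descent methods. *ICML*, 2018.
- R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
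- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015.
- J. Nutini, I. Laradji and M. Schmidt. Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence. *JMLR*, 23, 2022. arXiv:1712.08859.
- D. Pasechnyuk and V. Matyukhin. On the computational efficiency of Catalyst accelerated coordinate descent. arXiv:2103.06688, 2021.
- S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.
- C. Song, S. Cui, Y. Jiang and S.-T. Xia. Accelerated stochastic greedy coordinate descent by soft thresholding projection onto simplex. *NeurIPS*, 2017.
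- P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.
- P. Zhao and B. Yu. Stagewise Lasso. *JMLR*, 2007.
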